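# A Minimax Analysis of Offline Model-Based Learning with Action Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider tabular offline reinforcement learning in which each action is recorded incorrectly with probability at most $c$, through an unknown confusion tensor. The existing error bound is quadratic in the horizon $H$ and requires the behavior policy to play every action. We show that if an optimal policy has concentrability $C$ with respect to the behavior policy, the minimax error with unlimited data is
$$H\min\Big\{1,\ \frac{Cc}{(1-|A|c)_+},\ (C+H)c\Big\}$$
up to absolute constants, where $|A|$ is the number of actions. Below the threshold $|A|c=1$, the error is linear in the horizon, and planning in a smoothed model never does worse than the behavior policy. From the threshold on, no method has either guarantee. For $|A|c\le 1/2$, a deterministic covered optimal policy and $N$ transitions, we attain the error $CcH+\sqrt{|S|CH^3/N}$ up to a logarithmic factor, and we prove a matching lower bound.

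**Keywords** Offline reinforcement learning · Action noise · Pessimism · Minimax rates

## 1 Introduction

Model-based offline reinforcement learning (RL) fits a Markov decision process (MDP) to logged transitions and then plans in the fitted model. If the logged actions are sometimes wrong, the fitted transition law of each action is a mixture of the laws of several actions. More data do not remove this bias.

Li, Gangwani and Ying [10] formulated this problem of *action noise* and analyzed the plug-in policy $\pi$, which is optimal for the fitted model. With $H=1/(1-\gamma)$, their main result [10, Theorem 6] is
$$\|v^\star-v^{\pi}\|_\infty\le \frac{2c_\eta H^2}{c_\pi(1-c_\eta)}+\tilde O\Big(H^2\sqrt{N_{\rm nb}/N_{\rm spl}}\Big).\tag{1}$$
Here $c_\eta$ is the largest misclassification rate, $c_\pi>0$ is the smallest behavior probability, $N_{\rm spl}$ is the smallest number of samples of a state-action pair, and $N_{\rm nb}$ is the largest number of successor states.

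The first term of (1) is informative only if $c_\eta<c_\pi/H$, which means less than one wrong label per horizon. This paper determines how much action noise can actually be tolerated. The answer is often a constant fraction of the labels, however long the horizon.

### 1.1 Related Works

The statistical error with correct labels is well understood. Under uniform sampling, its optimal order is $\sqrt{H^3/N_{\rm spl}}$ [1, 2, 9], and Zurek and Chen [17] recently settled the logarithmic factors. Under single-policy concentrability [12], pessimistic planning attains the optimal order $\sqrt{|S|CH^3/N}$ [8]. Applying these results to the polluted MDP improves the second term of (1) but leaves the first unchanged.

A second line of work allows general data corruption. Zhang et al. [16] study linear MDPs in which a fraction $\epsilon$ of the transitions is replaced. Under partial coverage, their error has order $H^2\sqrt\epsilon$, times dimension and coverage factors. Yang et al. [15] obtain a bound with the same dependence on horizon and corruption level for the policy extraction step of implicit Q-learning [6]. Their corruption models are broader than ours. We use the fact that a wrong label leaves the state transition intact.

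Bian, Zhou and Cui [3] study policy evaluation with misrecorded actions. They identify the value under relevance and conditional independence assumptions on rewards and next states. We make no identification assumption, as in [10], so some error is unavoidable.

Several of our tools are borrowed. The telescoping identity is standard [5, 14], and our second-moment bound is a version of the total variance argument of [2]. We use the leave-one-state-out technique of [1, 8], the subsampling scheme of [8], and confidence bounds in the style of Catoni [4]. Our two infinite-sample estimators adapt label smoothing, whose effect on supervised label noise is studied in [11], and the expectile backup of [6]. Our chain examples build on the compounding-error phenomenon of [13]. Safe policy improvement with correct labels is studied in [7].

### 1.2 Comparison and Contributions

The proof of (1) charges a loss of order $H$ for every wrong label. However, a wrong label only substitutes an action that the behavior policy really took, and the total disadvantage of those actions along a behavior trajectory is at most $H$ in expectation. This saves a factor of the horizon. The main difficulty is that a rarely played, harmful action can look excellent because it inherits the records of good actions. Our contributions are as follows.

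- For $|A|c<1$, we give a policy that is at least as good as the behavior policy at every state and has error $O(CcH/(1-|A|c))$ in the infinite-sample limit (Theorem 5). It does not need $c_\pi>0$. Since $C=H/c_\pi$ is always admissible, the first term of (1) is the worst case of our bound. We also sharpen the bound for the plug-in policy itself.
- We determine the infinite-sample minimax error for every number of actions (Theorem 7). For $\gamma\ge1/2$, $C\ge4$ and $c<1/2$, it has order
$$H\min\Big\{1,\ \frac{Cc}{(1-|A|c)_+},\ (C+H)c\Big\},\tag{2}$$
where $Cc/0=\infty$.
- For $|A|c\le1/2$ and a deterministic covered optimal policy, we obtain the finite-sample error
$$O\Big(CcH+\sqrt{|S|CH^3\iota/N}\Big),\tag{3}$$
where $\iota$ is logarithmic (Theorem 9 and Corollary 10). This is optimal up to $\sqrt\iota$ (Theorem 12). With $c=c_\eta$, the condition $|A|c\le1/2$ holds whenever (1) is informative.

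### 1.3 Contents

Section 2 fixes notation and proves two general lemmas. Section 3 treats unlimited data, and Section 4 treats finite samples. Each of these two sections covers the discounted case, the finite-horizon case and lower bounds, in that order. Section 5 lists the remaining questions.

## 2 Preliminaries

### 2.1 Infinite-Horizon

Let $(S,A,P,r,\gamma)$ be a finite MDP with $|A|\ge2$ and $r_{sa}\in[0,1]$, and put $H=1/(1-\gamma)$. Policies are stationary and may be randomized. We write $v^\pi$ for the value of $\pi$, $v^\star$ for the optimal value, and $\bar\pi$ for the behavior policy. Vector inequalities are entrywise, and $z_\pm=\max(\pm z,0)$.

For a distribution $\rho$ on $S$, let $\rho v=\sum_s\rho_sv_s$. The occupancy measure
$$d^{\pi,\rho}_s=\sum_{k\ge0}\gamma^k\,\mathbb P_{\pi,\rho}(s_k=s),\qquad d^{\pi,\rho}_{sa}=d^{\pi,\rho}_s\pi_{sa}$$
has total mass $H$. We say that $(\pi,\rho)$ is *$C$-covered from* a distribution $\nu$ if
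$$d^{\pi,\rho}_{sa}\le C\,d^{\bar\pi,\nu}_{sa}\quad\text{for all }s,a.\tag{4}$$
For $\nu=\rho$, this is single-policy concentrability with respect to the behavior policy.

Allowing $\nu\ne\rho$ includes the setting of [10]. If $c_\pi=\min_{s,a}\bar\pi_{sa}>0$, then every $(\pi,\rho)$ is $(H/c_\pi)$-covered from $\nu=d^{\pi,\rho}/H$, because $d^{\bar\pi,\nu}_s\ge\nu_s$. Often $C$ is much smaller. For example, if all rows $P_{sa\cdot}$ agree entrywise within a factor $K$, then $C=K/c_\pi$ works with $\nu=\rho$.

For $v\in[0,H]^S$, define
$$g_{sa}=r_{sa}+\gamma P_{sa\cdot}v-v_s,\qquad g^\pi_s=\sum_a\pi_{sa}g_{sa},\qquad \sigma_{sa}=\sum_{s'}P_{sas'}(r_{sa}+\gamma v_{s'}-v_s)^2 .$$

**Lemma 1** *For $d=d^{\pi,\rho}$,*
$$\rho(v^\pi-v)=\sum_sd_sg^\pi_s,\tag{5}$$
$$\sum_{s,a}d_{sa}\sigma_{sa}\le 2H^2+2H\sum_sd_s(g^\pi_s)_+.\tag{6}$$

*Proof* Let $P^\pi$ be the transition matrix of $\pi$. The flow equation $d=\rho+\gamma dP^\pi$ gives (5).

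For (6), put $f=H\mathbf 1-v$, $u=r_{sa}+\gamma v_{s'}-v_s$ and $z=1-r_{sa}+\gamma f_{s'}$. Then $z=f_s-u$ and $z^2\le2H+\gamma f_{s'}^2$. Hence
$$u^2=z^2-f_s^2+2f_su\le 2H+(\gamma f_{s'}^2-f_s^2)+2f_su.$$
Sum against $d_{sa}P_{sas'}$. By the flow equation, the middle term contributes $-\sum_s\rho_sf_s^2\le0$. The last term contributes $2\sum_sd_sf_sg^\pi_s$, and $0\le f_s\le H$. □

**Lemma 2** *For each $s$, let $F_s(v,t)$ be defined on $[0,H]^S\times[0,H]$ and continuous in $t$. Suppose that $F_s(v,H)\le0$, and that $F_s(v',t')\ge F_s(v,t)$ whenever $\gamma v'-t'\mathbf1\ge\gamma v-t\mathbf 1$. Then*
$$(Tv)_s=\max\big(\{0\}\cup\{t:F_s(v,t)\ge0\}\big)$$
*is a $\gamma$-contraction in the maximum norm. Its fixed point satisfies $F_s(v,v_s)\le0$, with equality if $v_s>0$ or $F_s(v,0)\ge0$.*

*Proof* Let $e=\|v-v'\|_\infty$ and $t=(Tv)_s$. If $t>\gamma e$, then $F_s(v',t-\gamma e)\ge F_s(v,t)\ge0$. So in all cases $(Tv')_s\ge t-\gamma e$, and symmetry gives the contraction. The last claim follows from continuity and the maximality of $(Tv)_s$. □

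### 2.2 Finite-Horizon

For an undiscounted problem with steps $h=0,\dots,H-1$, we regard $(h,s)$ as the state and set $\gamma=1$. A terminal reward counts as one more step. Values at step $h$, and the variable $t$ of Lemma 2, range over $[0,H-h]$. The distributions $\rho$ and $\nu$ are on pairs $(h,s)$, so occupancy measures have mass between $1$ and $H$.

Lemma 1 holds with $f_{hs}=H-h-v_{hs}$ in its proof. The fixed point in Lemma 2 is obtained by backward induction. The choice $C=H/c_\pi$ remains admissible, with $\nu$ proportional to $d^{\pi,\rho}$.

## 3 Infinite-Sample Analysis of Action Noise

We use the noise model of [10]. To generate a *record* at $s$, draw a true action $j\sim\bar\pi_{s\cdot}$, and then independently a next state $s'\sim P_{sj\cdot}$ and a label $a\sim\eta_{sj\cdot}$. The record is $(a,r_{sj},s')$. We assume that
$$\eta_{sjj}\ge1-c\quad\text{for all }s,j,\qquad 0<c<1/2 .$$
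The learner knows the bound $c$ but knows neither $\eta$ nor $\bar\pi$. In this section it is given the exact law of a record at each state. Throughout,
$$\zeta=1-|A|c,\qquad \kappa_0=\frac{c}{1-2c}.$$

### 3.1 Infinite-Horizon

Let $p_{sa}=\sum_j\bar\pi_{sj}\eta_{sja}$ be the probability of label $a$. Let $\check r_{sa}$ and $\check P_{sa\cdot}$ be the mean reward and the transition law given that label. Products with $p_{sa}=0$ are read as zero. For a vector $v$, define
$$x_{sa}=\bar\pi_{sa}g_{sa},\qquad y_{sa}=\sum_jx_{sj}\eta_{sja}=p_{sa}(\check r_{sa}+\gamma\check P_{sa\cdot}v-v_s),\tag{7}$$
$$U_s=\sum_a(x_{sa})_+,\qquad G_s=-\sum_ax_{sa}=-\sum_ay_{sa}=-g^{\bar\pi}_s .$$
The learner can compute $y$ and $G$, but not $x$. The next lemma describes what $y$ reveals about $x$. It concerns a single state, whose index we omit.

**Lemma 3** *Let $x\in\mathbb R^A$ be arbitrary, let $y_a=\sum_jx_j\eta_{ja}$, define $U$ and $G$ as above, and put $B=\{a:x_a>0\}$.*

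*(i) $(1-2c)U\le cG+\sum_{a\in B}y_a$.*

*(ii) $\sum_{a\notin B}(y_a)_+\le cU$.*

*(iii) If $a\in B$, then $(1-c)x_a\le y_a+c(U+G)$. If $a\notin B$, then $y_a\le(1-c)x_a+cU$.*

*(iv) If $\zeta>0$ and $\zeta y_a>c^2G_++c\sum_b(y_b-y_a)_+$, then $x_a>0$.*

*Proof* The negative parts of $x$ sum to $U+G$. A row of $\eta$ indexed by $B$ puts mass at least $1-c$ on $B$, and any other row puts mass at most $c$ on $B$. Thus
$$\sum_{a\in B}y_a\ge(1-c)U-c(U+G),$$
which is (i). Summing $(y_a)_+\le\sum_{j\in B}x_j\eta_{ja}$ over $a\notin B$ gives (ii). Separating the term $j=a$ in $y_a$ gives (iii).

For (iv), put $E=\sum_b(y_b-y_a)_+$ and note that $y_a>0$. Suppose that $a\notin B$. If $|B|\le|A|-2$, then (ii) and (i) give
$$(1-2c)y_a\le c(1-2c)U\le c^2G+c(|A|-2)y_a+cE,$$
so $\zeta y_a\le c^2G+cE$. If $|B|=|A|-1$, then (iii) and $x_a\le0$ give
$$y_a\le c(x_a+U)=c\sum_by_b\le c|A|y_a+cE,$$
so $\zeta y_a\le cE$. Both cases contradict the hypothesis. □

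The following lemma is the step that saves a factor of the horizon.

**Lemma 4** *Suppose that $v\in[0,H]^S$ satisfies $U_s\le\kappa G_s$ for all $s$, where $\kappa>0$. Then $v\ge v^{\bar\pi}$, and whenever (4) holds,*
$$\rho(v^\pi-v)\le C\kappa\,\nu(v-v^{\bar\pi})\le C\kappa H.\tag{8}$$

*Proof* Since $G_s\ge0$, identity (5) gives $v\ge v^{\bar\pi}$. Applying (5) to both $\pi$ and $\bar\pi$,
$$\rho(v^\pi-v)\le\sum_{s,a}d^{\pi,\rho}_{sa}(g_{sa})_+\le C\sum_sd^{\bar\pi,\nu}_sU_s\le C\kappa\sum_sd^{\bar\pi,\nu}_sG_s=C\kappa\,\nu(v-v^{\bar\pi}).\qquad\square$$

We study three estimators.

- **Plug-in.** Let $\check v$ and $\check\pi$ be the optimal value and a deterministic optimal policy of $(\check P,\check r)$, using only labels with $p_{sa}>0$. This is the estimator of [10].
- **Smoothed.** For $\zeta>0$, put $\lambda=c^2/\zeta$ and
$$\tilde P_{sa\cdot}=\frac{p_{sa}\check P_{sa\cdot}+\lambda\sum_bp_{sb}\check P_{sb\cdot}}{p_{sa}+\lambda},\qquad \tilde r_{sa}=\frac{p_{sa}\check r_{sa}+\lambda\sum_bp_{sb}\check r_{sb}}{p_{sa}+\lambda}.$$
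Let $\tilde v$ be the optimal value of this MDP. Let $\tilde\pi$ be its greedy policy, with ties broken in favor of the largest $p_{sa}$.
- **Expectile.** Let $v^\circ$ be the fixed point of Lemma 2 for $F_s=\sum_a(y_{sa})_++c\sum_ay_{sa}$, where $t$ replaces the subtracted term $v_s$ in (7). At $v^\circ$, take $\pi^\circ_{sa}\propto(y_{sa})_+$. If these weights all vanish, take $\pi^\circ_{sa}=p_{sa}$.

**Theorem 5** *The following statements hold for all $\pi,\rho,\nu,C$ satisfying (4).*

*(a) We have $v^{\bar\pi}\le\check v\le v^\star$ and $\rho(v^\pi-\check v)\le C\kappa_0H$. If $c_\pi>0$, then*
$$\rho(v^\pi-v^{\check\pi})\le C\kappa_0H+\kappa_0^2H^2/c_\pi .$$

*(b) Let $\zeta>0$ and $\kappa=(1-c)\kappa_0/\zeta$. Then $v^{\bar\pi}\le\tilde v\le v^{\tilde\pi}$ and*
$$\rho(v^\pi-v^{\tilde\pi})\le\rho(v^\pi-\tilde v)\le C\kappa H.\tag{9}$$
*If $\nu=\rho$, then also*
$$\rho(v^\pi-v^{\tilde\pi})\le\frac{C\kappa}{1+C\kappa}\,\rho(v^\pi-v^{\bar\pi}).\tag{10}$$

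*(c) For any number of actions, $\rho(v^\pi-v^{\pi^\circ})\le2\kappa_0(C+H)H$.*

*Remark 1* Taking $c=c_\eta$ and $C=H/c_\pi$ in (9) gives $\|v^\star-v^{\tilde\pi}\|_\infty\le\kappa H^2/c_\pi$. The first term of (1) is below the trivial bound $H$ only if $|A|c\le c/c_\pi<(1-c)/2$. In that range $c<1/5$ and $\zeta>(1+c)/2$, so $\kappa<2c/(1-c)$. Thus (9) improves that term wherever it is informative, and it gains a factor of order $H$ when $C=O(1/c_\pi)$. Part (a) shows that, even for the plug-in policy, the additional $H^2$ term is of second order in $c$.

*Proof* (a) At $\check v$ we have $y\le0$. Lemma 3(i) gives $U\le\kappa_0G$, so Lemma 4 applies. The chosen label $a$ has $y_a=0$. Hence the policy $\pi'_j=\bar\pi_j\eta_{ja}/p_a$ has $g^{\pi'}=0$, and $\check v=v^{\pi'}\le v^\star$.

By Lemma 3(iii) and $G\le H$, the chosen label satisfies
$$x_a\ge-\frac{cU}{1-c}\ge-\kappa_0^2H.$$
Therefore $g^{\check\pi}\ge-\kappa_0^2H/c_\pi$, and (5) gives $v^{\check\pi}\ge\check v-(\kappa_0^2H^2/c_\pi)\mathbf 1$.

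(b) The Bellman equation of the smoothed MDP says that $y_b\le\lambda G$ for every $b$, with equality exactly at the greedy actions. Summing over $b$ gives $-G\le|A|\lambda G$. So $G\ge0$, and consequently $|B|\le|A|-1$. Lemma 3(i) yields
$$U\le\frac{c+(|A|-1)\lambda}{1-2c}\,G=\kappa G,$$
and Lemma 4 applies to $\tilde v$.

Let $a=\tilde\pi(s)$. Then $p_a>0$: if $G>0$ we have $y_a>0$, and if $G=0$ all labels tie. For small $\tau>0$, replace $x$ by $x'=x+\tau\bar\pi$. This replaces $y$ by $y'=y+\tau p$ and $G$ by $G'=G-\tau$. By the tie-breaking rule, $a$ maximizes $y'$. Moreover,
$$\zeta y'_a=c^2G+\zeta\tau p_a>c^2G'_+ .$$
Lemma 3(iv) gives $\bar\pi_a(g_a+\tau)>0$. Letting $\tau\to0$ shows that $g_a\ge0$, so $v^{\tilde\pi}\ge\tilde v$ by (5). This proves (9).

For (10), substitute $\rho(\tilde v-v^{\bar\pi})=\rho(v^\pi-v^{\bar\pi})-\rho(v^\pi-\tilde v)$ in (8) and rearrange.

(c) Since $F_s(v,0)\ge0$, Lemma 2 gives $\sum_a(y_a)_+=cG$. Lemma 3(i) gives $U\le2\kappa_0G$, so $\rho(v^\pi-v^\circ)\le2C\kappa_0H$.

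If $G>0$, Lemma 3(ii) shows that $\pi^\circ$ chooses an action outside $B$ with probability at most $cU/(cG)\le2\kappa_0$. If $G=0$, then $x=0$. In that case $g_a=0$ whenever $\bar\pi_a>0$, and $p$ gives the other actions mass at most $c$. Since $g_a\ge-H$, both cases give $g^{\pi^\circ}\ge-2\kappa_0H$. By (5), $v^{\pi^\circ}\ge v^\circ-2\kappa_0H^2\mathbf 1$. □

### 3.2 Finite-Horizon

**Theorem 6** *With the conventions of Sect. 2.2, Theorem 5 holds for undiscounted MDPs of horizon $H$.*

*Proof* Define the three estimators by backward induction. The proof of Theorem 5 uses Lemma 3 at individual states, identity (5), the bound $|g|\le H$, and the bound $H$ on the occupancy mass. All of these remain valid. □

### 3.3 Lower Bounds

A learner may be randomized and may know $\rho,\gamma,c$ and $C$. If it outputs $\pi$, its *loss* is $\mathbb E\,\rho(v^\star-v^\pi)$. Let $\mathcal R_\infty$ be the minimax loss over all finite instances with the given $A,\gamma,c$ in which some optimal policy satisfies (4) with $\nu=\rho$.

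**Theorem 7** *Let $\gamma\ge1/2$ and $C\ge4$. All implied constants below are absolute.*

*(a) $\mathcal R_\infty\asymp H\min\{1,\ Cc/\zeta_+,\ (C+H)c\}$.*

*(b) If $|A|c\ge1$, every learner loses at least $\frac H{24}\min\{1,cH\}$ on some instance in which $\bar\pi$ itself is optimal.*

*(c) Let $0<c_\pi\le1/(2|A|)$. If only $\min_{s,a}\bar\pi_{sa}\ge c_\pi$ is assumed, every learner loses $\Omega(H\min\{1,cH/c_\pi\})$ on some instance.*

*(d) Let $k$ be an integer with $2\le k\le\min\{|A|-1,C\}$. On some instance of the class in (a) with $\Delta=\rho(v^\star-v^{\bar\pi})>0$, a given learner loses at least*
$$\Big(1-\frac1k\Big)\frac{C\kappa_0}{1+C\kappa_0}\,\Delta .$$

*Remark 2* By (b) and Theorem 5(b), a learner can guarantee to match the behavior policy if and only if $|A|c<1$. Part (c) shows that the order of the first term of (1) cannot be improved in terms of $c_\pi$ alone. Part (d) shows that the constant in (10) is asymptotically optimal as $|A|,C\to\infty$ with $|A|c\to0$.

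*Proof* Each construction has hidden indices, drawn independently and uniformly. The law of the records will not depend on them, so neither does the learner's output. It suffices to bound the average loss.

The distribution $\rho$ is a point mass at a start state. The states $\top$ and $\bot$ are absorbing and pay $1$ and $0$ per step. Unless stated otherwise:

- all other rewards are zero and labels are correct;
- unlisted actions are never played and lead to $\bot$;
- the behavior and optimal policies play the same fixed action at $\top$ and $\bot$.

*Two branches.* At the start, actions $1$ and $2$ each have behavior probability $1/2$ and lead to states $1$ and $2$. Hide $i\in\{1,2\}$ and fix $b\le1/2$.

At state $i$, action $1$ has probability $b$ and always succeeds. The other actions share the remaining probability equally, lead to $\bot$, and are recorded as $1$ with probability $c$.

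At the other state, labels are correct and action $1$ has probability $p=b+(1-b)c$. It leads to $\bot$ with probability
$$\epsilon=(1-b)c/p\ge\tfrac13\min\{1,c/b\}$$
and succeeds otherwise. The other actions again share the rest equally and lead to $\bot$. The records do not depend on $i$, so the learner enters state $i$ with average probability at most $1/2$.

First let success mean moving to $\top$, and take $b=2/C$. The deterministic optimal policy is $C$-covered, and the loss is at least
$$\gamma^2H\epsilon/2=\Omega(H\min\{1,Cc\}).\tag{11}$$

Next let states $1$ and $2$ pay $1$, let success mean staying in place, and take $b=c_\pi$. Make $\bar\pi$ uniform at the remaining states. All behavior probabilities are then at least $c_\pi$, because $(1-c)(1-b)/(|A|-1)\ge1/(2|A|)$. The two branches have optimal values $H$ and $H/(1+\gamma\epsilon H)$. The loss is at least $\gamma/2$ times their difference, which proves (c).

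*A chain.* Take states $1,\dots,L$ followed by $\top$, where $L=\lfloor H\rfloor$, and start at $1$. Each action either advances or falls to $\bot$. At state $\ell$ there are $k$ candidate actions. A hidden candidate $i_\ell$ always falls and is never played. The other $k-1$ candidates, called good, always advance.

Suppose that every non-candidate falls with probability at least $\phi$, where $\phi\le1/k$. For a fixed output policy, averaging over the independent $i_\ell$ bounds the probability of reaching $\top$ by $(1-\phi)^L$. Since $\gamma^L\ge1/4$, the loss is at least
$$\gamma^LH\big(1-(1-\phi)^L\big)\ge\tfrac H8\min\{1,L\phi\}.\tag{12}$$

If $\zeta\le0$, take $k=\lceil1/c\rceil\le|A|$. Let $\bar\pi$ be uniform on the good candidates, and record each of them as $i_\ell$ with probability $1/k\le c$. The labels are uniform on all $k$ candidates, and every record advances. The behavior policy is optimal, and $L/k\ge cH/3$. So (12) with $\phi=1/k$ proves (b).

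If $0<\zeta\le1/8$ and $c\le1/16$, take $k=|A|-2$, $b=2/C$ and $\xi=1-kc=\zeta+2c\le1/4$. Put
$$f=\frac1{8L}\min\Big\{1,\frac c{b\xi}\Big\},\qquad m=\frac{b\xi f}{c(1-f)},\qquad \omega=\frac{b\xi}{(k-1)(1-f)} .$$
Then $m\le1/(7L)$. Also $\omega\le c/4$, because $(k-1)c\ge11/16$. The behavior policy and the noise are as follows.

- The good candidates share probability $b$ equally. Each is recorded as $i_\ell$ with probability $c$.
- One non-candidate has probability $m$ and always falls. It is recorded as each good candidate with probability $c/(k-1)$.
- The other non-candidate has probability $1-b-m\ge1/4$ and falls with probability $f$. It is recorded as $i_\ell$ with probability $\omega/(1-b-m)\le c$.

The parameters satisfy
$$cb+\omega(1-f)=\frac{b(1-c)}{k-1},\qquad \omega f=\frac{cm}{k-1}.$$
Hence all $k$ candidate labels carry the same mass of advancing records and the same mass of falling records. So the records do not depend on $i_\ell$.

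The behavior policy falls with probability at most $m+f\le1/(2L)$ per step, so it reaches $\top$ with probability at least $1/2$. The optimal policy that is uniform on the good candidates is therefore covered with constant $2/b=C$. Since $\xi\le3\max\{\zeta,c\}$, we have $Lf\ge\frac1{48}\min\{1,Cc/\zeta\}$. Now (12) with $\phi=\min\{f,c\}$ gives a loss of
$$\Omega\big(H\min\{1,Cc/\zeta_+,cH\}\big).\tag{13}$$
By (b), this bound also holds for $\zeta\le0$.

*Proof of (a).* If $\zeta>1/8$ or $c>1/16$, the lower bound follows from (11). Otherwise it follows from (11) and (13) together. The upper bound is trivial for $c\ge1/4$, since then $Cc\ge1$. For $c<1/4$ it follows from Theorem 5(b) and (c).

*Proof of (d).* Use a single decision with actions $0,1,\dots,k$, and hide $i\in\{1,\dots,k\}$. Action $i$ has probability $1/C$ and leads to $\top$. Action $0$ has probability $m$ and leads to $\bot$. Each of these two is recorded as the other with probability $c$.

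Each of the other $k-1$ actions has probability $p=(1-c)/C+cm$. It leads to $\bot$ with probability $\epsilon=cm/p$, and to $\top$ otherwise. The probabilities sum to one when
$$m(1+(k-1)c)=1-\frac{1+(k-1)(1-c)}{C},$$
and the right side is positive. The labels $1,\dots,k$ have identical records, and the optimal policy is $C$-covered. The loss is at least $(1-1/k)\gamma H\epsilon$. Finally,
$$\Delta=\gamma Hm(1+(k-1)c),\qquad Cp\,(1+(k-1)c)=1-2c+Cc,$$
so $\gamma H\epsilon/\Delta=C\kappa_0/(1+C\kappa_0)$. □

*Remark 3* The plug-in policy does not satisfy (9). Take three actions with $\bar\pi=(1/2,1/2,0)$, of which only the first leads to $\top$. Record $2$ as $1$, and $1$ as $3$, each with probability $c$. The plug-in policy chooses action $3$ and loses $\gamma H$, although $C=2$ and $c$ is arbitrarily small.

The same records arise from a noise-free instance in which action $3$ is the unique optimal action. So every method that is exact on clean data fails here. A similar obstruction to adapting to the corruption level appears in [16].

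## 4 Finite-Sample Analysis with Action Noise

In this section $\zeta>0$. The symbol $\lesssim$ hides factors bounded by a fixed polynomial in $1/\zeta$. These factors are absolute constants when $|A|c\le1/2$.

### 4.1 Infinite-Horizon

Suppose that there are $n_s\ge0$ records at state $s$, all independent, with $\sum_sn_s\le N$ for an integer $N\ge1$. Write $\mathbb E_s$ for the expectation over one record at $s$, and $\hat{\mathbb E}_s$ for the empirical mean. For $0<\delta<1$, set
$$\iota=1+\log\frac{8|S||A|N^2}{\delta},\qquad \theta_0=\frac{\zeta}{40H},\qquad\Theta=\{2^{-i}\theta_0:\ i=0,\dots,\lfloor\log_2N\rfloor\}.$$

Given $(v,t)$, a record has residual $u=r+\gamma v_{s'}-t\in[-H,H]$. Let $\mathbb 1_a$ indicate that its label is $a$. For $n_s\ge1$ and $\theta\in\Theta$, put $\beta=\iota/(\theta n_s)$ and
$$L_a=\hat{\mathbb E}_s[\mathbb 1_a(u-2\theta u^2)]-\beta,\qquad \bar L=\hat{\mathbb E}_s[u-10\theta u^2/\zeta]-\beta,$$
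$$F_s(v,t)=\max_{\theta\in\Theta,\ a\in A}\Big\{L_a+\frac c\zeta\bar L-\frac{4\beta}{\zeta^2}\Big\}.\tag{14}$$
The term $\bar L$ pools all labels and plays the role of the smoothing in Sect. 3. For $n_s=0$, put $F_s=-1$.

Both quadratic functions of $u$ above are increasing on $[-H,H]$, so Lemma 2 applies. Our estimator consists of

- the fixed point $\hat v$ given by Lemma 2, and
- the policy $\hat\pi$ that chooses a maximizing label in (14) at $(\hat v,\hat v_s)$, or any action if $n_s=0$.

Below, $x,y,U,G,g$ and $\sigma$ are evaluated at $\hat v$. At a fixed state, let
$$V_a=\theta\sum_j\bar\pi_j\eta_{ja}\sigma_j,\qquad V=\sum_aV_a=\theta\sum_j\bar\pi_j\sigma_j .$$

**Lemma 8** *With probability at least $1-\delta$, the following inequalities hold at $(\hat v,\hat v_s)$ for all $s$ with $n_s\ge1$, all $a$ and all $\theta\in\Theta$:*
$$y_a-4V_a-2\beta\le L_a\le y_a,\tag{15}$$
$$-G-12V/\zeta-2\beta\le\bar L\le-G-8V/\zeta.\tag{16}$$

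*Proof* First fix $(v,t)$ independent of the records at $s$. Let $X=I(u-k\theta u^2)$, where $(I,k)$ is $(\mathbb 1_a,2)$ or $(1,10/\zeta)$. Since $k\theta H\le1/4$, we have $X^2\le2Iu^2$ and $|\theta X|\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$, followed by Markov's inequality, gives
$$|\hat{\mathbb E}_sX-\mathbb E_sX|\le2\theta\,\mathbb E_s[Iu^2]+\frac{\iota-1}{\theta n_s}\tag{17}$$
except with probability $2e^{1-\iota}$.

Let $v^{s,t}$ be the fixed point of the operator that agrees with $T$ away from $s$ and returns the constant $t$ at $s$. It is independent of the records at $s$. By contraction,
$$\|v^{s,t}-v^{s,t'}\|_\infty\le|t-t'|,\qquad v^{s,\hat v_s}=\hat v.$$
Apply (17) to $(v^{s,t},t)$ for $t\in\{0,H/n_s,\dots,H\}$. There are at most $2N$ pairs $(s,t)$, at most $2|A|$ choices of $(I,k)$, and at most $N$ choices of $\theta$. So all these inequalities hold with probability at least $1-\delta$.

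Moving from the nearest grid point to $(\hat v,\hat v_s)$ changes each residual by at most $H/n_s$. As functions of $u$, $X$ is $\frac32$-Lipschitz and $2\theta u^2$ is $\frac1{10}$-Lipschitz. The total change in (17) is therefore at most $4H/n_s\le1/(\theta n_s)$. Hence (17) holds at $(\hat v,\hat v_s)$ with $\beta$ as its last term.

The two choices of $X$ have means $y_a-2V_a$ and $-G-10V/\zeta$. This gives (15) and (16). □

**Theorem 9** *With probability at least $1-\delta$, we have $\hat v\le v^{\hat\pi}$, and the following holds simultaneously for all deterministic $\pi$ and all $\rho,\nu,C$ satisfying (4):*
$$\rho(v^\pi-v^{\hat\pi})\le\rho(v^\pi-\hat v)\lesssim Cc\,[\nu(\hat v-v^{\bar\pi})]_++H\sqrt{(1+Cc)\,\Gamma\iota}.\tag{18}$$
*Here, with the convention $0/0=0$,*
$$\Gamma=\sum_s\frac{w_s+Cc|A|\,d^{\bar\pi,\nu}_s}{\max\{n_s,\iota\}},\qquad w_s=\frac{d^{\pi,\rho}_s}{\bar\pi_{s\pi(s)}}.$$

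*Proof* We work on the event of Lemma 8.

*Step 1: pessimism.* By (5), it suffices to show that $g_{s\hat\pi(s)}\ge0$ at every state. This is clear if $\hat v_s=0$. Otherwise $F_s(\hat v,\hat v_s)=0$. Let $(\theta,a)$ be the maximizer with $a=\hat\pi(s)$, and put
$$M=L_a=\max_bL_b,\qquad W=4cV+2\beta>0.$$
By (16),
$$\zeta M=-c\bar L+4\beta/\zeta\ge cG+2W/\zeta.\tag{19}$$
By (15), $y_a\ge M$ and $y_b\le M+4V_b+2\beta$ for all $b$. Since $c|A|=1-\zeta<1$, it follows that
$$c\sum_b(y_b-y_a)_+<W,\qquad -cG\le(1-\zeta)M+W.\tag{20}$$

If $G\ge0$, then (19) gives $\zeta y_a\ge c^2G+W$. If $G<0$, inserting the second inequality of (20) into (19) gives $M\ge W/\zeta$, so $\zeta y_a\ge W$. In both cases, the first inequality of (20) and Lemma 3(iv) give $x_a>0$. Hence $g_a>0$.

*Step 2: bounds at one state.* Fix any $\theta\in\Theta$ and a state with $n_s\ge\iota$. From $F_s(\hat v,\hat v_s)\le0$ and Lemma 8, for every $a$,
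$$y_a\le\frac c\zeta G+e_a,\qquad e_a=4V_a+\frac{12cV+8\beta}{\zeta^2}.$$
Put $e=\sum_ae_a\lesssim V+|A|\beta$. Summing over $a$ gives $-G\le(c|A|/\zeta)G+e$, so $G_-\le e$. Lemma 3(i) and $1-2c\ge\zeta$ give $U\lesssim G_++e$. Lemma 3(iii) then gives $(x_a)_+\lesssim cG_++e_a+ce$. Using $V_a\le\theta\bar\pi_a\sigma_a+cV$, we obtain
$$(x_a)_+\lesssim cG_++\theta\bar\pi_a\sigma_a+cV+\beta_s,\qquad G_-\lesssim V+|A|\beta_s,\tag{21}$$
where $\beta_s=\iota/(\theta\max\{n_s,\iota\})$. If $n_s<\iota$, then $\beta_s=1/\theta\ge H$, and (21) holds trivially.

*Step 3: summation.* Write $d=d^{\pi,\rho}$, $\bar d=d^{\bar\pi,\nu}$ and $D=[\nu(\hat v-v^{\bar\pi})]_+$. Define
$$R=\sum_sd_s(g^\pi_s)_+,\quad \bar R=\sum_s\bar d_s(G_s)_-,\quad \Sigma=\sum_{s,a}d_{sa}\sigma_{sa},\quad\bar\Sigma=\sum_{s,a}\bar d_{sa}\sigma_{sa}.$$
By (5), we have $\rho(v^\pi-\hat v)\le R$ and $\sum_s\bar d_s(G_s)_+\le D+\bar R$. Also $R=\sum_sw_s(x_{s\pi(s)})_+$, and $w_s\le C\bar d_s$ by (4). So (21) yields
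$$R\lesssim Cc(D+\bar R)+\theta(\Sigma+Cc\bar\Sigma)+\sum_sw_s\beta_s,\qquad \bar R\lesssim\theta\bar\Sigma+|A|\sum_s\bar d_s\beta_s .$$
Thus $Z=R+Cc\bar R$ satisfies, for some $K\lesssim1$,
$$Z\le K\big(CcD+\theta(\Sigma+Cc\bar\Sigma)+\iota\Gamma/\theta\big).$$
Applying (6) to $\pi$ and to $\bar\pi$ gives $\Sigma+Cc\bar\Sigma\le2(1+Cc)H^2+2HZ$. For $\theta\le1/(4KH)$, the term containing $Z$ can be absorbed, and
$$Z\lesssim CcD+\theta(1+Cc)H^2+\iota\Gamma/\theta.\tag{22}$$

Let $\theta^*=H^{-1}\sqrt{\iota\Gamma/(1+Cc)}$. If $\theta^*>\min\{\theta_0,1/(4KH)\}$, then $\iota\Gamma\gtrsim1$, and (18) follows from the trivial bound $H$.

Otherwise, note that $w_s\ge d_s$ and that both occupancy measures have mass at least one. Hence $\iota\Gamma\ge(1+Cc)/N$, and $\theta^*\ge1/(H\sqrt N)\ge\min\Theta$. Choosing $\theta\in\Theta\cap(\theta^*/2,\theta^*]$ in (22) proves (18). □

**Corollary 10** *Let $\pi^\star$ be a deterministic optimal policy. Each of the following holds with probability at least $1-2\delta$.*

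*(a) Suppose that $(\pi^\star,\rho)$ is $C$-covered from $\rho$, and that the states of the $N$ records are drawn independently from $d^{\bar\pi,\rho}/H$. Then*
$$\rho(v^\star-v^{\hat\pi})\lesssim CcH+\sqrt{|S|CH^3\iota/N}.$$

*(b) Suppose that $c\le c_\pi/2$, and let $N_{\rm spl}$ be the smallest number of records with a given state and label. Let $C$ be such that every $(\pi^\star,\rho)$ is $C$-covered from some $\nu$. The choice $C=H/c_\pi$ always qualifies. Then*
$$\|v^\star-v^{\hat\pi}\|_\infty\le\|v^\star-\hat v\|_\infty\lesssim CcH+\sqrt{H^3\iota/N_{\rm spl}} .$$

*Remark 4* Part (b) is the direct counterpart of (1). It replaces $H/c_\pi$ by $C$ in the noise term. In the statistical term it saves a factor $\sqrt{HN_{\rm nb}}$, up to logarithms. The estimator does not use $C$, $c_\pi$ or $\rho$.

*Proof* We may assume $Cc\le1$, since both claims are trivial otherwise. For a binomial variable $X$ with mean $\mu$, Markov's inequality applied to $e^{\pm X}$ shows that each of the bounds
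$$\mu/2-\iota\le X\le2\mu+\iota\tag{23}$$
fails with probability at most $e^{-\iota}$.

For (a), condition on the sampled states and apply Theorem 9. By (23), with probability at least $1-\delta$ we have $Nd^{\bar\pi,\rho}_s/H\le4\max\{n_s,\iota\}$ for all $s$. Hence $\Gamma\le8CH|S|/N$.

For (b), let $m=\min_{s,a}n_s\bar\pi_{sa}$. Then $n_s\ge|A|m$, so $\Gamma\le2H/m$. At the minimizing pair, the label count has mean at most $n_s(\bar\pi_{sa}+c)\le2m$. By (23), $N_{\rm spl}\le4m+\iota$ with probability at least $1-\delta$. If $N_{\rm spl}\le2\iota$, the claim is trivial. Otherwise $m\ge N_{\rm spl}/8$, and we apply (18) to every point mass $\rho$. □

### 4.2 Finite-Horizon

We use the conventions of Sect. 2.2 and replace $|S|$ by $H|S|$ in $\iota$. Whole episodes do not directly give independent records, so we subsample them following [8].

Given $2n$ independent behavior episodes started from $\rho$ at step $0$, put $N=nH$. Let $n'_{hs}$ count the visits to $(h,s)$ in the first $n$ episodes. From the other $n$ episodes, keep the first
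$$n_{hs}=\lfloor n'_{hs}/4-2\iota\rfloor_+$$
records at $(h,s)$, or all of them if there are fewer.

**Theorem 11** *Theorem 9 and Corollary 10(b) hold for undiscounted MDPs of horizon $H$. Moreover, if a deterministic optimal policy is $C$-covered with $\nu=\rho$, then the estimator built from the subsampled episodes satisfies, with probability at least $1-2\delta$,*
$$\rho(v^\star-v^{\hat\pi})\lesssim CcH+\sqrt{|S|CH^3\iota/n}.$$

*Proof* With independent records, $\hat v_{h+1}$ is independent of the records at step $h$. Lemma 8 therefore follows by discretizing $t$ alone. The proofs of Theorem 9 and Corollary 10(b) are unchanged.

For episodes, attach to each $(h,s)$ an independent sequence of i.i.d. records. Generate the last $n$ episodes by reading these sequences in order. Conditionally on the first $n$ episodes, the initial segments of lengths $n_{hs}$ form a dataset to which Theorem 9 applies.

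Put $\mu=nd^{\bar\pi,\rho}_{hs}$. By (23), with probability at least $1-\delta$ the following hold for all $(h,s)$: both halves have at least $\mu/2-\iota$ visits, and $n'_{hs}\le2\mu+\iota$. Then the second half has at least $n_{hs}$ visits, so the retained data are exactly those initial segments. Also $n_{hs}\ge\mu/8-4\iota$, so $\mu\le40\max\{n_{hs},\iota\}$. Hence $\Gamma\le80CH|S|/n$. The claim follows from (18) if $Cc\le1$, and it is trivial otherwise. □

### 4.3 Lower Bounds

The statistical rate below is known for noise-free offline RL [8]. We include a short proof because our data distribution must be the occupancy measure of the behavior policy.

**Theorem 12** *Let $\gamma\ge1/2$, $C\ge4$ and $|S|\ge5$. In the setting of Corollary 10(a), every learner has, on some instance, loss*
$$\Omega\Big(\min\Big\{H,\ CcH+\sqrt{|S|CH^3/N}\Big\}\Big).$$

*Proof* The construction behind (11) has five states and can be padded with unreachable ones. Its record laws determine $d^{\bar\pi,\rho}$, so a finite sample is also independent of the hidden index. It remains to prove the statistical term, for which we use correct labels.

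Take a start state, the state $\bot$, and $m=|S|-2$ states that pay $1$. At the start, action $1$ has behavior probability $\alpha=3/C$ and leads to a uniformly random paying state. Action $2$ has the remaining probability and leads to $\bot$.

At paying state $\ell$, actions $1$ and $2$ each have behavior probability $1/2$. A hidden one, $i_\ell$, falls to $\bot$ with probability $(1-\epsilon)/H$, and the other falls with probability $1/H$. Otherwise the state is unchanged. Here
$$\epsilon=\min\Big\{\tfrac12,\sqrt{mH/(8\alpha N)}\Big\}.$$

With falling probability $z/H$, the expected discounted time spent in a paying state is $H/(1+\gamma z)$. The optimal policy is therefore covered with constant $(2/\alpha)(5/4)\le C$. The state frequencies in the data do not depend on the hidden indices, and each paying state has frequency at most $\alpha/m$.

For Bernoulli laws, $\mathrm{KL}(q'\|q)\le(q'-q)^2/(q(1-q))$. So two instances that differ only in $i_\ell$ give data laws with divergence at most $4N\alpha\epsilon^2/(mH)\le1/2$. By Pinsker's inequality, the probability $q_\ell$ that the output policy assigns to actions other than $i_\ell$ has average at least $1/4$.

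The value lost at $\ell$ is at least
$$\frac H{1+\gamma(1-\epsilon)}-\frac H{1+\gamma(1-\epsilon+\epsilon q_\ell)}\ge\frac{\gamma\epsilon Hq_\ell}{4}.$$
The average loss from the start is therefore at least $\gamma^2\epsilon H/16$, which is $\Omega(\min\{H,\sqrt{|S|CH^3/N}\})$. □

## 5 Conclusion and Discussion

The unavoidable cost of unknown action noise is given by (2). For $|A|c\le1/2$ it has order $H\min\{1,Cc\}$, so the tolerable noise level depends on coverage and has no further dependence on the horizon. In this regime, for deterministic covered optimal policies, the finite-sample error is the sum of this cost and the noise-free statistical error, up to a logarithmic factor. Once $|A|c\ge1$, an action that is never played can be indistinguishable from the good ones, and the errors compound.

Some questions remain. Our finite-sample results require $|A|c<1$ and a deterministic comparison policy, and their constants are not optimized near the threshold. The finite-sample minimax rate at and above the threshold is not determined here. It would also be useful to find an analogue of Lemma 3 for continuous actions, where some measure of how far the noise spreads would have to replace $|A|$.
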